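# Envelope scores and the limits of principal component selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An envelope is spanned by the principal components whose envelope scores are nonzero. Non-Iterative Envelope Component Estimation (NIECE), due to Zhang, Deng and Mai (2022), finds these components by ranking estimated scores. We determine how small the nonzero scores can be. Throughout, the number $d$ of candidate components is fixed, their eigenvalues are bounded and separated by $\Delta$, and their loadings are sparse.

In the Gaussian multivariate linear model with $n$ observations and $p$ variables to be reduced, the minimax score gap has order
$$\nu\psi^2+\frac{\nu}{n\Delta^2}+\frac{\sqrt q}{n}.$$
Here $\nu$ bounds the signal, $q$ is the dimension of the other block of variables, and $\psi$, assumed small, is the squared-error rate of sparse principal component analysis. The lower bound is for envelope dimensions $3\le u<d$, effective sparsity at most $p^{1/3}$, and gaps below a constant fraction of $\nu$.

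For loadings of $\ell_1$ norm at most $\tau_0$ and fixed $\Delta,\nu,q$, the threshold is $\tau_0^2\log p/n$, whereas the known sufficient condition is of order $\tau_0(\log p/n)^{1/4}$. NIECE itself attains this threshold when run with radius $2\tau_0$. A refitted version attains the general threshold. We also find the optimal score gap in the model-free setting.

## 1 Introduction

Envelope methods reduce a vector of variables to the smallest invariant subspace of its covariance matrix that carries the regression signal (Cook, Li and Chiaromonte, 2010; Cook, Helland and Su, 2013). Zhang, Deng and Mai (2022), henceforth ZDM, turned this into a selection problem. Their procedure computes $d$ sparse principal components, gives each a score, and keeps the $u$ with the highest scores. Its theory rests on the envelope score gap $\Delta_U$, the smallest nonzero population score.

Their sufficient conditions leave two questions open: (i) how small can $\Delta_U$ be before every procedure fails, and (ii) does ranking plug-in scores reach that limit? We answer both, up to constants and for fixed $d$.

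The table summarizes the answers for the Gaussian linear model with loadings of $\ell_1$ norm at most $\tau_0$. The eigenvalue gap and signal bound are fixed. The first two rows also fix $q$, and the last fixes $\Delta_U$. The lower bounds in the last column hold under the conditions of Theorem 3, in particular $3\le u<d$ and effective sparsity at most $p^{1/3}$.

| | ZDM's guarantee | NIECE with radius $2\tau_0$ | Best possible |
|---|---|---|---|
| Score gap | $\tau_0(\log p/n)^{1/4}$ | $\tau_0^2\log p/n$ | $\tau_0^2\log p/n$ |
| Squared subspace error | $\tau_0^2(\log p/n)^{1/2}$ | $\tau_0(\log p/n)^{1/2}$ | $\tau_0(\log p/n)^{1/2}$ |
| Largest order of $q$ | $\sqrt n$, up to logarithms | $n$ | $n^2$ |

The same score gap governs the choice of the envelope dimension, a problem that ZDM left open in high dimensions.

### 1.1 Envelope scores: definition and working mechanism

Let $M>0$ and $U\ge0$ be symmetric $p\times p$ matrices. Write $\lambda_1\ge\dots\ge\lambda_p$ and $v_1,\dots,v_p$ for the eigenvalues and orthonormal eigenvectors of $M$. The envelope $\mathcal E$ is the smallest invariant subspace of $M$ containing $\mathrm{span}(U)$. The envelope scores are $\phi_j=v_j^\top Uv_j$.

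We fix $1\le u\le d<p$ and $L\ge2$, and make three assumptions.

- **(A1)** $1\le\lambda_d\le\lambda_1\le L$, and $\lambda_j-\lambda_{j+1}\ge\Delta$ for $j\le d$, where $0<\Delta\le1$.
- **(A2)** $\mathrm{span}(U)\subseteq\mathrm{span}(v_1,\dots,v_d)$ and $\|U\|_{op}\le\nu$. The set $J=\{j:\phi_j>0\}$ has $u$ elements, and $\phi_j\ge\Delta_U>0$ for $j\in J$.
- **(A3)** $\sum_i|v_{ji}|^r\le\tau_0$ for $j\le d$, where $r\in[0,1]$, $\tau_0\ge1$ and $0^0=0$.

Then $\mathcal E=\mathrm{span}(v_j:j\in J)$. The case $r=1$ is the sparsity condition of ZDM, and $r=0$ is exact sparsity.

Suppose an irrelevant component is estimated with squared error $\psi$. A norm bound allows it a spurious score of $\nu\psi$. However, $U$ sees only the part of the error that lies along $v_1,\dots,v_d$. We show that this part can be kept to length about $\psi$, apart from a parametric term, although the whole error has length $\sqrt\psi$. The spurious score is then about $\nu\psi^2$.

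This second-order effect cannot be removed. Tilt three components by an angle of order $t$ toward one unknown sparse direction. To remain orthogonal eigenvectors, they must also mix with each other at order $t^2$. We arrange that $U$ is unchanged and that this mixing creates a new score of order $\nu t^4$. The tilt is statistically invisible when $t^2$ is a small multiple of $\psi$, yet it adds a whole dimension to the envelope.

### 1.2 A brief overview of related results

The closest work is ZDM. Envelope scores have since been used for shrinkage and prediction (Jacobson and Kwon, 2025), and Zhang and Mai (2018) select the envelope dimension when $p$ is fixed. We know of no earlier lower bound on the score gap.

Minimax rates for the components themselves are due to Vu and Lei (2012, 2013), Birnbaum et al. (2013) and Cai, Ma and Wu (2013). The rate $\psi$ below is theirs. Janková and van de Geer (2021) remove the first-order bias of sparse eigenvector estimates, and Koltchinskii, Löffler and Nickl (2020) estimate linear functionals of eigenvectors without sparsity. These results do not give the score gap needed to identify an envelope.

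Hiding a second-order change behind a sparse mixture is an idea of Ren et al. (2015) and Cai and Guo (2017). The additional difficulty here is that the envelope constraint must hold exactly: all but $u$ scores have to remain zero. The order $\sqrt q/n$ is the classical one for detecting a dense signal (Ingster and Suslina, 2003), and removing the bias of a squared norm by cross products is familiar from Chen and Qin (2010).

For deflation, Jambulapati et al. (2024) control explained variance by interlacing, and our use of Ky Fan's inequality is in that spirit. Kumar et al. (2026) show that a deflated matrix may have a dense leading eigenvector. We therefore work with a sparse approximate eigenvector, and obtain the second-order bound from the Lagrange multiplier of the $\ell_1$ constraint.

### 1.3 Notation and organization

We write $P_{\mathcal E}$ for the orthogonal projection onto $\mathcal E$, and $\|A\|_{\max}$ for the largest absolute entry of $A$. Let
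$$K_\tau=\{x:\|x\|_2\le1,\ \|x\|_1\le\tau\},\qquad \|w\|_*=\max_{x\in K_\tau}|x^\top w|,\qquad \|A\|_*=\max_{x,y\in K_\tau}|x^\top Ay|.$$
Signs of estimated eigenvectors are chosen to match the true ones.

A failure probability $\gamma\in(0,1)$ is fixed. The positive constants $c$ (small), $C$ (large) and those in $O(\cdot)$ depend only on $d,L,\gamma$, and may change between occurrences.

Estimated scores $\hat\phi_1,\dots,\hat\phi_d$ are said to *separate* if they exceed $\Delta_U/2$ on $J$ and are below $\Delta_U/2$ off $J$. In that case the $u$ largest identify $J$.

Section 2 gives the model-free theory, Section 3 treats the multivariate linear model, and Section 4 discusses use and scope. All proofs are in the Supplementary Materials.

## 2 The score gap in the model-free setting

### 2.1 A sharper theory for sparse NIECE

In this section $r=1$. Given symmetric estimates $\hat M,\hat U$ and a radius $\tau$, sparse NIECE uses the penalized matrix decomposition of Witten, Tibshirani and Hastie (2009) as follows.

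1. Set $\hat M_1=\hat M$. For $k=1,\dots,d$, let $\hat v_k$ be any maximizer of $x^\top\hat M_kx$ over $K_\tau$, and set $\hat M_{k+1}=(I-\hat v_k\hat v_k^\top)\hat M_k(I-\hat v_k\hat v_k^\top)$.
2. Compute $\hat\phi_k=\hat v_k^\top\hat U\hat v_k$.
3. Let $\hat{\mathcal E}$ be the span of the $u$ vectors with the largest scores.

**Lemma 1.** *Assume (A1), (A3), $\tau\ge2\tau_0$ and $\|\hat M-M\|_*\le\eta\le c\Delta$. Then each $\hat v_k$ is a unit vector, and*
$$\|\hat v_k-v_k\|_2^2\le C\eta/\Delta,\qquad \|(M-\lambda_kI)\hat v_k\|_*\le C\eta .$$
*In particular, $|v_m^\top\hat v_k|\le C\eta/\Delta$ for distinct $m,k\le d$.*

The last bound is the square of what the first would give. It leads to the following guarantee.

**Theorem 1.** *Assume (A1)–(A3) with $r=1$, and let $\tau\ge2\tau_0$. Suppose*
$$\|\hat M-M\|_{\max}\le\epsilon,\qquad\|\hat U-U\|_{\max}\le\epsilon,\tag{1}$$
*where $\tau^2\epsilon\le c\Delta$. If*
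$$\Delta_U\ge C\{\nu(\tau^2\epsilon/\Delta)^2+\tau^2\epsilon\},\tag{2}$$
*then the NIECE scores separate and $\|P_{\hat{\mathcal E}}-P_{\mathcal E}\|_F^2\le C\tau^2\epsilon/\Delta$.*

ZDM's Theorem 4 allows any $\tau>\tau_0$, but needs a gap of order $\nu(\tau^2\epsilon)^{1/2}+\tau^2\epsilon$ for a fixed spectrum. Doubling the radius raises the exponent $1/2$ to $2$. The improvement carries over to every model satisfying (A1)–(A3) in which (1) can be verified.

### 2.2 A matching example

**Theorem 2.** *Let $r=1$, $3\le u<d$, $\Delta\le c$, $\tau_0\ge C$, $0<\tau_0^2\epsilon\le\Delta$, $p\ge3\Delta/\epsilon$ and $\Delta_U\le c\nu$. In each case below there are two pairs $(M,U)$ that satisfy (A1)–(A3), satisfy (1) with the same input $(\hat M,\hat U)$, and have envelopes $\mathcal E,\mathcal E'$ as stated.*

*(a) If $\Delta_U\le c\{\nu(\tau_0^2\epsilon/\Delta)^2+\tau_0^2\epsilon\}$, then one can have $\|P_{\mathcal E}-P_{\mathcal E'}\|_F>1$.*

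*(b) Without this condition, one can have $\|P_{\mathcal E}-P_{\mathcal E'}\|_F^2\ge c\tau_0^2\epsilon/\Delta$.*

Hence no procedure that relies only on (1) can improve either term of (2), or the error bound of Theorem 1, at $\tau=2\tau_0$.

## 3 The score gap in the multivariate linear model

We observe $n$ independent copies of a centered Gaussian vector $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Put
$$M=\Sigma_X,\qquad B=\Sigma_{XY},\qquad U=BB^\top .$$
Then $\mathcal E$ is the predictor envelope. Exchanging the names of the two blocks gives the response envelope.

Let $\mathcal P_u$ be the class of such distributions that satisfy (A1)–(A3) and $\|\Sigma_Y\|_{op}\le L$. Define
$$\rho=\Big(\frac{\log p}{n\Delta^2}\Big)^{1/2},\qquad s=\tau_0\rho^{-r},\qquad\psi=s\rho^2 .$$
Here $s$ is the effective sparsity, and $\psi$ is the squared-error rate for the components. The critical score gap is
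$$\Delta^*=\nu\psi^2+\frac{\nu}{n\Delta^2}+\frac{\sqrt q}{n}.\tag{3}$$

### 3.1 A lower bound for all procedures

**Theorem 3.** *Let $r\in[0,1]$ and $q\ge1$. Suppose $3\le u<d$, $\Delta\le c$, $\nu\le1/4$, $\tau_0\ge C$, $\psi\le1$, $s\le p^{1/3}$ and $\Delta_U\le c\nu$.*

*(a) If $\Delta_U\le c\Delta^*$, then every estimator satisfies*
$$\sup_{\mathcal P_u}\Pr\big(\|P_{\hat{\mathcal E}}-P_{\mathcal E}\|_F>1/2\big)\ge0.4 .$$
*Likewise, every estimator of $J$ over $\mathcal P_u$, and every estimator of the envelope dimension over $\mathcal P_{u-1}\cup\mathcal P_u$, has worst-case error probability at least $0.4$.*

*(b) Whether or not $\Delta_U\le c\Delta^*$, every estimator satisfies*
$$\sup_{\mathcal P_u}\Pr\big(\|P_{\hat{\mathcal E}}-P_{\mathcal E}\|_F^2\ge c\psi\big)\ge0.4 .$$

The examples for the first two terms of (3), and for part (b), keep $B$ and $\Sigma_Y$ fixed. These limits therefore remain when $U$ is known exactly. Also, $\psi\le1$ forces $s\le n$, so the restriction on $s$ is automatic when $p\ge n^3$.

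### 3.2 Refitted components and cross-product scores

The following procedure attains (3). Split the sample into four parts of size $\lfloor n/4\rfloor$, and let superscripts indicate the part on which a sample covariance is computed.

1. Let $\hat V$ maximize $\mathrm{tr}(V^\top\hat M^{(1)}V)$ over $p\times d$ matrices whose columns are orthonormal and obey the bound in (A3). This is the estimator of Vu and Lei (2013).
2. Let $o_1,\dots,o_d$ be the ordered unit eigenvectors of the $d\times d$ matrix $\hat V^\top\hat M^{(2)}\hat V$, and put $\hat w_j=\hat Vo_j$.
3. Compute $\hat\phi_j=\hat w_j^\top\hat B^{(3)}\hat B^{(4)\top}\hat w_j$.
4. Let $\hat{\mathcal E}$ be the span of the $u$ vectors $\hat w_j$ with the largest scores.

Step 2 is the Rayleigh–Ritz method. It serves as a bias correction because of the following form of that method's classical quadratic accuracy (see Parlett, 1998, for background).

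**Lemma 2.** *Assume (A1). Let $w_1,\dots,w_d$ be orthonormal, with $w_i^\top Mw_j=0$ for $i\ne j$ and with $\theta_j=w_j^\top Mw_j$ nonincreasing. Put $G=\sum_{j\le d}(\lambda_j-\theta_j)$. If $G\le\Delta/4$, then for distinct $j,m\le d$,*
$$1-(v_j^\top w_j)^2\le2G/\Delta,\qquad|v_m^\top w_j|\le4G/\Delta .$$

**Theorem 4.** *Let $r\in[0,1]$, $q\ge1$ and $1\le u\le d$. Suppose $\psi\le c$ and $\Delta_U\ge C\Delta^*$. Under every distribution in $\mathcal P_u$, with probability at least $1-\gamma$, the refitted scores separate and*
$$\|P_{\hat{\mathcal E}}-P_{\mathcal E}\|_F^2\le C\psi .$$

**Corollary 1.** *Consider a sequence of parameters satisfying the hypotheses of Theorem 3, with $\psi\to0$. The envelope can be estimated consistently, uniformly over $\mathcal P_u$, if $\Delta_U/\Delta^*\to\infty$. It cannot if $\Delta_U/\Delta^*\to0$.*

Thus the minimax squared error falls from a constant to order $\psi$ as $\Delta_U$ crosses a window of constant ratio around $\Delta^*$. For fixed $\Delta,\nu,q$,
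$$\Delta^*\asymp\frac{\tau_0^2\log p}{n}\quad(r=1),\qquad\qquad\Delta^*\asymp\Big(\frac{s\log p}{n}\Big)^2+\frac1n\quad(r=0).$$
Under exact sparsity, estimating the components takes $n\gtrsim s\log p$. Deciding which of them belong to the envelope takes $n\gtrsim\Delta_U^{-1/2}s\log p+\Delta_U^{-1}$.

### 3.3 NIECE in the linear model

We now run the unmodified procedure of Section 2.1 on the whole sample, with $\hat M=\hat\Sigma_X$ and $\hat U=\hat B\hat B^\top$.

**Theorem 5.** *Let $r=1$, $\tau\ge2\tau_0$ and $\tau^2\log p\le cn\Delta^2$. Under every distribution in $\mathcal P_u$, each conclusion below holds with probability at least $1-\gamma$.*

*(a) If*
$$\Delta_U\ge C\Big\{\frac{\nu\tau^2\log p}{n\Delta^2}+\frac{\tau^2\log p+q}{n}\Big\},$$
*then the NIECE scores separate and $\|P_{\hat{\mathcal E}}-P_{\mathcal E}\|_F^2\le C\tau\rho$.*

*(b) If $\Sigma_Y=I_q$ and $q\ge Cn/\Delta$, then NIECE selects the first $u$ components, whatever $J$ is.*

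Take $\tau=2\tau_0$. If $\nu\ge\Delta^2$ and $q\le\tau_0^2\log p$, or if $\Delta,\nu,q$ are fixed, part (a) matches both parts of Theorem 3. Under the hypotheses of that theorem, NIECE is then minimax optimal in both the score gap and the error.

Part (b) shows that for large $q$ NIECE reduces to unsupervised principal component selection. With $\Delta,\nu,\Delta_U$ fixed and $\psi\to0$, the refitted procedure remains consistent for all $q=o(n^2)$.

## 4 Practical considerations

The radius $\tau$ should leave some room above $\tau_0$. The proof of Lemma 1 uses this room to bound the Lagrange multiplier, and the cost is only a constant factor.

The envelope dimension need not be supplied. A lower bound on the nonzero scores remains valid when it is decreased. Applying Theorem 4 with $\Delta_U=C\Delta^*$ shows that the number of refitted scores above $C\Delta^*/2$ equals $u$ with probability at least $1-\gamma$. This rule uses the class parameters $r,\tau_0,\Delta,\nu,L$.

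Like the theory of ZDM, our upper bounds concern global maximizers of nonconvex problems, and we make no claim about running time. The constants are not tracked in $d$. The lower bounds do not cover $u\le2$, $u=d$, or $s>p^{1/3}$.

---

# Supplementary Materials

## S1 Technical lemmas

**Lemma S1.** *Assume (A1) and (A2), and let $w_1,\dots,w_d$ be unit vectors.*

*(i) If $|v_m^\top(w_j-v_j)|\le\kappa$ for all $m,j\le d$, then $|(w_j^\top Uw_j)^{1/2}-\phi_j^{1/2}|\le\kappa\sqrt{d\nu}$.*

*(ii) If $\|w_j-v_j\|_2^2\le\delta<1/d$ for all $j$, then $\mathcal W=\mathrm{span}(w_j:j\in J)$ satisfies $\|P_{\mathcal W}-P_{\mathcal E}\|_F^2\le2u\delta$.*

*Proof.* The left side in (i) is at most $\|U^{1/2}(w_j-v_j)\|_2$, and $U^{1/2}$ vanishes on the orthogonal complement of $v_1,\dots,v_d$. In (ii) the $w_j$ are linearly independent, so
$$\|P_{\mathcal W}-P_{\mathcal E}\|_F^2=2\sum_{j\in J}\|(I-P_{\mathcal W})v_j\|_2^2\le2u\delta.\qquad\square$$

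**Lemma S2.** *In the Gaussian model, let $\tau\ge1$ and $\tau^2\log p\le n$. With probability at least $1-\gamma/4$,*
$$\|\hat\Sigma_X-M\|_*\le C\tau\sqrt{\log p/n},$$
*and, if $q\le n$, also $\max_{x\in K_\tau}\|(\hat B-B)^\top x\|_2^2\le C(\tau^2\log p+q)/n$.*

*Proof.* An $m$-dimensional Gaussian sample covariance satisfies
$$\|\hat\Sigma-\Sigma\|_{op}\le C\|\Sigma\|_{op}\big\{\sqrt{(m+t)/n}+(m+t)/n\big\}\tag{S1}$$
with probability at least $1-2e^{-t}$ (Vershynin, 2018, Section 4.7). Let $k=\lceil\tau^2\rceil$. Apply (S1) with $t=Ck\log p$ to $X_S$ and to $(X_S,Y)$, and take a union bound over the coordinate sets with $|S|\le2k$. This gives both bounds for $k$-sparse unit vectors.

Now sort the coordinates of $x\in K_\tau$ by magnitude and cut them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt k\le2$. The bounds therefore extend to $K_\tau$. $\square$

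The next lemma contains the main example. Let $f_1,\dots,f_d$ be orthonormal, with span $\mathcal F$. Put
$$\Lambda_j=2(d+1-j),\qquad\Lambda=\sum_{j\le d}\Lambda_jf_jf_j^\top,\qquad M_0=I+\Delta\Lambda,\qquad\beta=\sqrt{\nu/d}.$$
For unit vectors $a\in\mathcal F$ and $z\perp\mathcal F$, and for $t>0$, define
$$T=I+tza^\top,\qquad M_z=I+\Delta T\Lambda T^\top .$$
Then
$$M_z-M_0=\Delta t(za^\top\Lambda+\Lambda az^\top)+\Delta t^2(a^\top\Lambda a)zz^\top.\tag{S2}$$

**Lemma S3.** *Let $3\le u<d$ and $\Delta,t\le c$. Then $M_z$ satisfies (A1). Its leading eigenvectors are $Tx_j$, where $x_j\in\mathcal F$, $\|x_j\|_2\le1$ and $\|x_j-f_j\|_2\le Ct^2$. Let $U=bb^\top$, with $a$ and $b$ chosen in one of two ways.*

*(i) Take $b=\beta\sum_{j<u}f_j$ and $a=(f_1-f_2+f_\ell)/\sqrt3$, where $\ell\in\{u,u+1\}$. Then (A2) holds with $J=\{1,\dots,u-1,\ell\}$ whenever $\Delta_U\le c\nu t^4$.*

*(ii) Take $b=\beta\sum_{j\le u}f_j$ and $a=(f_1-f_2)/\sqrt2$. Then $(M_0,U)$ and $(M_z,U)$ both satisfy (A2) whenever $\Delta_U\le c\nu$, and their envelopes satisfy $\|P_{\mathcal E_0}-P_{\mathcal E_z}\|_F\ge t/2$.*

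*Proof.* For $x\in\mathcal F$,
$$T\Lambda T^\top(Tx)=T\Lambda(I+t^2aa^\top)x,\qquad\|Tx\|_2^2=\|x\|_2^2+t^2(a^\top x)^2 .$$
On $\mathcal F$, the operator $\Lambda(I+t^2aa^\top)$ is similar to a symmetric one. It is also an $O(t^2)$ perturbation of a fixed diagonal matrix with gaps $2$. It therefore has real eigenvalues $\mu_j=\Lambda_j+O(t^2)$ and eigenvectors $x_j=f_j+O(t^2)$, which we normalize by $\|Tx_j\|_2=1$. The eigenvalues of $M_z$ are $1+\Delta\mu_j$ and $1$, which gives (A1).

If $a^\top f_j=0$, then $x_j=f_j$ exactly. The other $x_j$ span the same space as the $f_j$ that occur in $a$.

In both cases $a^\top b=0$. Hence $b=Tb$ lies in the leading eigenspace $T\mathcal F$, and $\|U\|_{op}\le\nu$. Since $b\perp z$, the scores are $\phi_j=(b^\top x_j)^2$. They are at least $\beta^2/2$ when $f_j$ occurs in $b$, and zero when $f_j$ occurs in neither $a$ nor $b$.

Only $\phi_\ell$ in case (i) remains. The eigenvector equation reads $(\mu_\ell I-\Lambda)x_\ell=t^2(a^\top x_\ell)\Lambda a$. Solving for the first two coordinates gives
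$$b^\top x_\ell=\frac{\beta t^2a^\top x_\ell}{\sqrt3}\Big(\frac{\Lambda_1}{\mu_\ell-\Lambda_1}-\frac{\Lambda_2}{\mu_\ell-\Lambda_2}\Big)=\frac{\beta t^2a^\top x_\ell}{\sqrt3}\cdot\frac{\mu_\ell(\Lambda_1-\Lambda_2)}{(\mu_\ell-\Lambda_1)(\mu_\ell-\Lambda_2)} .$$
Here $a^\top x_\ell\ge1/2$ and $1\le\mu_\ell\le\Lambda_2-1$. Thus $\phi_\ell\ge c\nu t^4$.

In case (ii), $\mathcal E_0=\mathrm{span}(f_1,\dots,f_u)$, while $\mathcal E_z$ contains $Ta=a+tz$. After normalization, this vector is at distance $t/\sqrt{1+t^2}\ge t/2$ from $\mathcal E_0$. $\square$

We say that an envelope has *type* $\ell\in\{u,u+1\}$ if $f_\ell^\top P_{\mathcal E}f_\ell\ge0.9$ and the other one of $f_u,f_{u+1}$ is orthogonal to $\mathcal E$. The envelope in Lemma S3(i) has type $\ell$. Comparing two diagonal entries shows that envelopes of different types satisfy
$$\|P_{\mathcal E}-P_{\mathcal E'}\|_F\ge0.9\sqrt2>1.\tag{S3}$$

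## S2 Proofs for Lemma 1 and Theorem 1

### S2.1 Proof for Lemma 1

Write $x_k=\hat v_k$. Let $O_*(\eta)$ denote a vector or matrix whose norm $\|\cdot\|_*$ is at most $C\eta$, and note that $\|w\|_*\le\|w\|_2$. Put $A_k=M-\sum_{j<k}\lambda_jx_jx_j^\top$.

We prove the lemma by induction on $k$, together with
$$|x_j^\top x_k|\le C\eta\quad(j<k),\qquad\hat M_{k+1}=A_{k+1}+O_*(\eta).\tag{S4}$$
The constants may grow with $k$, which is harmless because $d$ is fixed.

Fix $k$ and write $A=A_k$. By the induction hypothesis, or by assumption when $k=1$,
$$\hat M_k=A+O_*(\eta),\qquad Ax_j=O_*(\eta)\quad(j<k).$$
Let $\Pi$ be the projection onto $\mathrm{span}(x_1,\dots,x_{k-1})$. These vectors have Gram matrix $I+O(\eta)$. Hence, for $\|w\|_2\le1$,
$$\Pi w=\sum_{j<k}\{x_j^\top w+O(\eta)\}x_j,\qquad\mathrm{tr}(\Pi M)=\sum_{j<k}\lambda_j+O(\eta).\tag{S5}$$

*First, we construct a sparse approximate eigenvector.* Put $a_j=v_k^\top x_j$ for $j<k$. Since $v_k\in K_\tau$,
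$$(\lambda_k-\lambda_j)a_j=v_k^\top(M-\lambda_jI)x_j=O(\eta).$$
It follows from (S5) that
$$(A-\lambda_kI)(v_k-\Pi v_k)=-\sum_{j<k}(\lambda_j-\lambda_k)a_jx_j+O_*(\eta)=O_*(\eta).$$
Let $y$ be $v_k-\Pi v_k$ scaled to unit length. As $a_j=O(\eta/\Delta)$, we have
$$\|y-v_k\|_2\le C\eta/\Delta,\qquad\|y\|_1\le\tau_0+C\tau\eta/\Delta\le0.6\tau,\qquad Ay=\lambda_ky+O_*(\eta).\tag{S6}$$
Also $y^\top My=y^\top Ay=\lambda_k+O(\eta)$.

*Second, we locate the maximizer.* Write $x=x_k=\Pi x+\alpha y+w$, with the three terms orthogonal, $\Pi w=0$ and $\alpha\ge0$. By (S5), each term lies in $CK_\tau$.

If $w\ne0$, Ky Fan's maximum principle gives
$$\mathrm{tr}(\Pi M)+y^\top My+w^\top Mw/\|w\|_2^2\le\lambda_1+\dots+\lambda_{k+1}.$$
So in all cases $w^\top Aw=w^\top Mw\le\lambda_{k+1}\|w\|_2^2+C\eta$. The optimal value $F=x^\top\hat M_kx$ therefore satisfies
$$F=\lambda_k\alpha^2+w^\top Aw+O(\eta)\le\lambda_k-\Delta(1-\alpha^2)+C\eta .$$
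Since $y$ is feasible, also $F\ge\lambda_k-C\eta$. Hence $F=\lambda_k+O(\eta)$ and $1-\alpha^2\le C\eta/\Delta$. In particular $\alpha\ge0.9$, and (S6) gives $\|x-v_k\|_2^2\le C\eta/\Delta$.

*Third, we bound the multiplier.* At a maximizer, $\hat M_kx$ lies in the normal cone of $K_\tau$. This cone is the sum of the normal cones of the two balls, since their interiors meet. Thus
$$\hat M_kx=\sigma x+\mu\xi,\qquad\sigma,\mu\ge0,\qquad\|\xi\|_\infty\le1,\qquad\mu\,\xi^\top x=\mu\tau,$$
where $\sigma=0$ unless $\|x\|_2=1$.

Multiplying by $x^\top$ gives $F=\sigma+\mu\tau$. Multiplying by $y^\top$ and using (S6) gives
$$\lambda_k\alpha-C\eta\le\sigma\alpha+0.6\mu\tau=F\alpha-\mu\tau(\alpha-0.6).$$
Therefore $\mu\tau\le C\eta$ and $\sigma=\lambda_k+O(\eta)>0$. So $x$ is a unit vector. Because $\|\mu\xi\|_*\le\mu\tau$, we obtain
$$e:=(A-\lambda_kI)x=O_*(\eta).$$
Multiplying by $x_j^\top$ gives $|x_j^\top x|\le C\eta$ for $j<k$, since $Ax_j=O_*(\eta)$ and $\lambda_k\ge1$. Consequently
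$$(M-\lambda_kI)x=e+\sum_{j<k}\lambda_j(x_j^\top x)x_j=O_*(\eta).$$
Multiplying this by $v_m^\top$ gives the last assertion of the lemma.

*Finally, we deflate.* We have
$$(I-xx^\top)A(I-xx^\top)=A_{k+1}-xe^\top-ex^\top+(x^\top e)xx^\top=A_{k+1}+O_*(\eta).$$
The matrix $I-xx^\top$ maps $K_\tau$ into $2K_\tau$, so deflating $\hat M_k-A$ increases its norm $\|\cdot\|_*$ by a factor of at most $4$. This proves (S4) and completes the induction. $\square$

### S2.2 Proof for Theorem 1

By (1), both $\|\hat M-M\|_*$ and $\|\hat U-U\|_*$ are at most $\eta=\tau^2\epsilon$. Note that $1-v_k^\top\hat v_k=\|\hat v_k-v_k\|_2^2/2$. Lemma 1 thus allows us to apply Lemma S1(i) with $\kappa=C\eta/\Delta$.

If the constant in (2) is large enough, then
$$|(\hat v_k^\top U\hat v_k)^{1/2}-\phi_k^{1/2}|\le0.1\sqrt{\Delta_U},\qquad|\hat\phi_k-\hat v_k^\top U\hat v_k|\le0.1\Delta_U .$$
The scores therefore separate. Lemma S1(ii) gives the error bound. $\square$

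## S3 Proof for Theorem 2

Let $m$ be the power of two in $(\tau_0^2/8,\tau_0^2/4]$. Since $\tau_0\ge C$, we have $m\ge d$. Let $f_1,\dots,f_d$ be normalized columns of a Hadamard matrix, placed on the first $m$ coordinates.

Let $z$ equal $k^{-1/2}$ on the next $k=\lceil\Delta/\epsilon\rceil$ coordinates and zero elsewhere. Then $m\le k\le2\Delta/\epsilon$ and $m+k\le p$. Put $t^2=c_1\tau_0^2\epsilon/\Delta$ for a small constant $c_1$.

The eigenvectors in Lemma S3 have $\ell_1$ norm at most $\sqrt m+t\sqrt k\le\tau_0$. By (S2),
$$\|M_z-M_0\|_{\max}\le C\Delta t/\sqrt{km}\le C\sqrt{c_1}\,\epsilon\le\epsilon .$$
We take the input $(\hat M,\hat U)=(M_0,bb^\top)$. Lemma S3(ii) then proves part (b).

For part (a), either $\Delta_U\le2c\nu(\tau_0^2\epsilon/\Delta)^2$ or $\Delta_U\le2c\tau_0^2\epsilon$. In the first case, use Lemma S3(i) with $\ell=u$ and $\ell=u+1$.

In the second case, keep $b$ as in Lemma S3(i) and use the two pairs $(M_0,\,bb^\top+\Delta_Uf_\ell f_\ell^\top)$. They satisfy (A1)–(A3), and $\|\hat U-U\|_{\max}=\Delta_U/m\le\epsilon$.

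In both cases the two envelopes have different types, so (S3) applies. $\square$

## S4 Proof for Theorem 3

Let $f_j$ be the $j$-th coordinate vector. Since $\psi\le1$, we have $\rho\le1$ and $s\ge\tau_0$. Thus $s$ and $p\ge s^3$ exceed any required constant, and $n\Delta^2\ge1$.

### S4.1 Reduction to testing

We use a standard Gaussian integral. Suppose $\Sigma=\Sigma_0^{1/2}(I+H)\Sigma_0^{1/2}$ with $H$ symmetric and $\|H\|_{op}<1$. Let $R_H$ be the likelihood ratio of $n$ draws from $N(0,\Sigma)$ against $N(0,\Sigma_0)$. Then
$$\mathrm E_0(R_HR_{H'})=\det(I-HH')^{-n/2}.\tag{S7}$$
Averaging over independent $H,H'$ drawn from a prior gives $1+\chi^2$, where $\chi^2$ is the divergence of the mixture from the null.

We apply this to matrices $H=zg^\top+gz^\top+hzz^\top$, with $H'$ obtained by replacing $z$ by $z'$, and with $g\perp z,z'$. Put $\omega=z^\top z'$. The matrix $HH'$ has at most two nonzero eigenvalues. Their sum is $2\omega\|g\|_2^2+h^2\omega^2$ and their product is $\omega^2\|g\|_2^4$. Hence
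$$\det(I-HH')=(1-\omega\|g\|_2^2)^2-h^2\omega^2.\tag{S8}$$

For part (a), the null distribution has $M=M_0$, $\Sigma_Y=I_q$ and $B=B_0=(b,0,\dots,0)$, with $b$ as in Lemma S3(i). It belongs to $\mathcal P_{u-1}$.

For each $\ell\in\{u,u+1\}$ we construct a prior on $\mathcal P_u$ such that:

- every envelope in its support has type $\ell$, with $J=\{1,\dots,u-1,\ell\}$;
- its mixture has $\chi^2\le0.01$ from the null.

Each mixture is then within total variation distance $0.05$ of the null, and the two mixtures are within $0.1$ of each other. Every test between two of these three laws has maximal error probability at least $0.45$.

By (S3), an estimate within $1/2$ of the envelope identifies $\ell$, as does a correct estimate of $J$. A correct estimate of the dimension distinguishes either mixture from the null. Part (a) will therefore follow.

Since $\Delta_U\le c\Delta^*$, the gap is at most $3c$ times one of the three terms of (3). We treat them in turn. In the first two cases a small constant $c_1$ is chosen first, and $c$ afterwards.

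### S4.2 The term $\nu\psi^2$

Let $k=\lfloor s/2\rfloor$ and $t^2=c_1k\rho^2$, so that $c_1\psi/3\le t^2\le c_1$. Draw a uniform $k$-subset $S$ of $\{d+1,\dots,p\}$ and put $z=k^{-1/2}\mathbf 1_S$. Use $M=M_z$ from Lemma S3(i), keeping $B_0$ and $\Sigma_Y$.

Each leading eigenvector has at most $d$ nonzero entries outside $S$, all at most $1$ in absolute value. Its entries on $S$ are at most $t/\sqrt k\le\rho$ in absolute value. Since $d+k\rho^r\le d+\tau_0/2\le\tau_0$, condition (A3) holds. Lemma S3 gives (A1), and it gives (A2) when $\Delta_U\le3c\nu\psi^2$.

The residual $X-bY_1$ is independent of $Y$ and has covariance $M_z-bb^\top$. Thus only the residuals enter the likelihood ratio. Their null covariance $\Sigma_0=M_0-bb^\top$ is at least $3I/4$, preserves $\mathcal F$, and is the identity on $\mathcal F^\perp$.

By (S2), $H$ has the form used in (S8), with $g\in\mathcal F$ and $\|g\|_2+|h|\le C\Delta t$. Here $\omega=|S\cap S'|/k\in[0,1]$. So for small $c_1$,
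$$\det(I-HH')^{-n/2}\le\exp(Cn\Delta^2t^2\omega)=p^{Cc_1|S\cap S'|}\le p^{|S\cap S'|/6}.$$
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Since $k^2\le p^{2/3}/4$,
$$1+\chi^2\le\Big(1+\frac{kp^{1/6}}{p-d}\Big)^k\le\exp(p^{-1/6})\le1.01 .$$

### S4.3 The term $\nu/(n\Delta^2)$

Let $Q$ rotate the plane of $f_1,f_\ell$ through the angle $\vartheta$, where $\vartheta^2=c_1/(n\Delta^2)\le c_1$. Use the single matrix $M=QM_0Q^\top$, keeping $B_0$ and $\Sigma_Y$.

The leading eigenvectors have at most two nonzero entries. The nonzero scores are $\beta^2\cos^2\vartheta$ at index $1$, $\beta^2$ at indices $2,\dots,u-1$, and $\beta^2\sin^2\vartheta$ at index $\ell$. So the distribution lies in $\mathcal P_u$ when $\Delta_U\le3c\nu/(n\Delta^2)$, and its envelope has type $\ell$.

For the residuals, $\|H\|_F\le C\Delta\vartheta$. By (S7), $1+\chi^2\le\exp(Cn\Delta^2\vartheta^2)\le1.01$.

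### S4.4 The term $\sqrt q/n$

Keep $M_0$ and $\Sigma_Y$. Let $B=B_0+\sqrt{\Delta_U}\,f_\ell\zeta^\top$, with $\zeta$ uniform on $\{\pm q^{-1/2}\}^q$.

The nonzero scores are $\beta^2$ for $j<u$ and $\Delta_U$ for $j=\ell$. Also $\|B\|_{op}\le\sqrt{\nu(u-1)/d}+\sqrt{\Delta_U}\le\sqrt\nu$. So these distributions lie in $\mathcal P_u$ and have type $\ell$.

Now let $\Sigma_0$ be the null covariance of $(X,Y)$. It has the eigenvector $g=(f_\ell,0)$, with eigenvalue $\lambda_\ell\ge1$. Then $H=zg^\top+gz^\top$, where
$$z=(\Delta_U/\lambda_\ell)^{1/2}\,\Sigma_0^{-1/2}(0,\zeta)\perp g .$$
The $Y$-block of $\Sigma_0^{-1}$ is $(I-B_0^\top M_0^{-1}B_0)^{-1}$, which is diagonal with entries in $[1,4/3]$. Hence $\omega=z^\top z'$ is a sum of $q$ independent random signs with weights at most $2\Delta_U/q$, and $|\omega|\le1/2$.

By (S7) and (S8),
$$1+\chi^2=\mathrm E(1-\omega)^{-n}\le\mathrm E\exp(2n|\omega|).$$
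When $\Delta_U\le3c\sqrt q/n$, the variable $n\omega$ is sub-Gaussian with variance proxy $4n^2\Delta_U^2/q\le36c^2$. The right side is therefore at most $1.01$ for small $c$. This completes part (a).

### S4.5 The estimation error

Repeat Section S4.2 with $a$ and $b$ from Lemma S3(ii), using this $b$ in the null as well. The verification of (A3) and the bound on $\chi^2$ are unchanged.

The null and all the alternatives now lie in $\mathcal P_u$, and every alternative envelope is at distance at least $t/2$ from the null envelope. Any estimator thus has error at least $t/4$ with worst-case probability at least $0.45$. Since $t^2\ge c_1\psi/3$, part (b) follows. $\square$

## S5 Proofs for Lemma 2, Theorem 4 and Corollary 1

### S5.1 Proof for Lemma 2

By interlacing, $\theta_j\le\lambda_j$ for $j\le d$. Fix $k\le d$ and put $\pi_i=\sum_{j\le k}(v_i^\top w_j)^2\in[0,1]$. Since $\sum_i\pi_i=k$,
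$$G\ge\sum_{j\le k}(\lambda_j-\theta_j)=\sum_{i\le k}(\lambda_i-\lambda_k)(1-\pi_i)+\sum_{i>k}(\lambda_k-\lambda_i)\pi_i.\tag{S9}$$
This step does not use $G\le\Delta/4$.

By (S9), the negative part of $M-\lambda_kI$ has quadratic form at most $G$ at $w_k$. The same holds for the positive part, because $w_k^\top(M-\lambda_kI)w_k\le0$. Writing $|\cdot|$ for the matrix absolute value, we obtain
$$w_k^\top|M-\lambda_kI|w_k\le2G.\tag{S10}$$
Put $e_k=w_k-(v_k^\top w_k)v_k$. Then (S10) and (A1) give $\|e_k\|_2^2\le2G/\Delta$, which is the first assertion.

For $m\ne j$, let $\delta=|\lambda_m-\lambda_j|\ge\Delta$. By (S10),
$$e_m^\top|M-\lambda_jI|e_m\le2G+\delta\|e_m\|_2^2\le4G\delta/\Delta .$$
Since $w_m^\top(M-\lambda_jI)w_j=0$, the Cauchy–Schwarz inequality gives
$$\delta\,|v_m^\top w_m|\,|v_m^\top w_j|=|e_m^\top(M-\lambda_jI)w_j|\le(4G\delta/\Delta)^{1/2}(2G)^{1/2}.$$
Finally $|v_m^\top w_m|\ge1/\sqrt2$, so $|v_m^\top w_j|\le4G/\sqrt{\delta\Delta}\le4G/\Delta$. $\square$

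### S5.2 Proof for Theorem 4

The condition $\psi\le c$ implies $s\ge1$, $1/(n\Delta^2)\le2\psi$ and $s\log p/n=\Delta^2\psi\le c$. Each of the three steps below fails with probability at most $\gamma/4$.

*First, we bound the loss of explained variance.* Put $V=(v_1,\dots,v_d)$ and $G=\mathrm{tr}(V^\top MV)-\mathrm{tr}(\hat V^\top M\hat V)$. Let $w_1,\dots,w_d$ be the ordered orthonormal basis of $\mathrm{span}(\hat V)$ that diagonalizes $\hat V^\top M\hat V$. Then $G$ is the quantity in Lemma 2.

Taking $k=d$ in (S9) gives $\|\hat V\hat V^\top-VV^\top\|_F^2\le2G/\Delta$. By aligning principal vectors, we find an orthogonal matrix $O$ such that $N=\hat V-VO$ satisfies $\|N\|_F^2\le2G/\Delta$.

A vector obeying (A3) has at most $s$ entries larger than $\rho$ in absolute value. Its other entries have $\ell_1$ norm at most $\tau_0\rho^{1-r}=\sqrt{s\psi}$. Separate the at most $2ds$ rows in which $V$ or $\hat V$ has a large entry from the remaining rows. This shows that the columns of $N$ lie in $C(\|N\|_F+\sqrt\psi)K_{\sqrt s}$, and that the columns of $\hat V+VO$ lie in $CK_{\sqrt s}$.

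The optimality of $\hat V$ and Lemma S2, with $\tau=\sqrt s$, now give
$$G\le\mathrm{tr}\{N^\top(\hat M^{(1)}-M)(\hat V+VO)\}\le C\Delta\sqrt\psi\,\big(\sqrt{G/\Delta}+\sqrt\psi\big).$$
Hence $G\le C\Delta\psi\le\Delta/4$.

*Second, we analyze the refit.* Condition on the first part of the sample. The eigenvalues $\theta_j$ of $\hat V^\top M\hat V$ lie in $[\lambda_j-G,\lambda_j]$, so they are separated by at least $\Delta/2$. By (S1) in dimension $d$,
$$\|\hat V^\top(\hat M^{(2)}-M)\hat V\|_{op}\le C/\sqrt n .$$
The Davis–Kahan theorem bounds the change of a unit eigenvector by $2^{3/2}$ times the operator norm of the perturbation divided by the eigenvalue gap (Yu, Wang and Samworth, 2015, Corollary 1). Thus $\|\hat w_j-w_j\|_2\le C/(\sqrt n\Delta)$.

Together with Lemma 2, this gives, for all $m,j\le d$,
$$\|\hat w_j-v_j\|_2^2\le C\psi,\qquad|v_m^\top(\hat w_j-v_j)|\le C\{\psi+1/(\sqrt n\Delta)\}.$$
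Put $g_j=B^\top\hat w_j$. Lemma S1(i) and $\Delta_U\ge C\Delta^*$ imply
$$\big|\,\|g_j\|_2-\phi_j^{1/2}\big|\le0.1\sqrt{\Delta_U}.\tag{S11}$$

*Third, we analyze the scores.* Condition on the first two parts of the sample. The vectors $\hat B^{(3)\top}\hat w_j$ and $\hat B^{(4)\top}\hat w_j$ are independent. Each has mean $g_j$ and covariance
$$\{(\hat w_j^\top M\hat w_j)\Sigma_Y+g_jg_j^\top\}/\lfloor n/4\rfloor\le(C/n)I_q .$$
Their inner product $\hat\phi_j$ therefore has mean $\|g_j\|_2^2$ and variance at most $C(\|g_j\|_2^2/n+q/n^2)$. By Chebyshev's inequality and a union bound over $j\le d$,
$$\big|\hat\phi_j-\|g_j\|_2^2\big|\le C\big(\|g_j\|_2/\sqrt n+\sqrt q/n\big)\le0.1\|g_j\|_2^2+0.1\Delta_U .$$
Combined with (S11), this shows that the scores separate. Lemma S1(ii) gives the error bound. $\square$

Corollary 1 follows from Theorems 3 and 4, because the refitted estimator does not depend on $\gamma$.

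## S6 Proof for Theorem 5

By Lemma S2, Lemma 1 applies with $\eta=C\tau\sqrt{\log p/n}=C\Delta\tau\rho$.

For part (a), we may assume $q\le n$. Otherwise its condition would contradict $\Delta_U\le\|B\|_{op}^2\le L^2$. Since $\hat\phi_k^{1/2}=\|\hat B^\top\hat v_k\|_2$, Lemmas S1(i) and S2 give
$$|\hat\phi_k^{1/2}-\phi_k^{1/2}|\le C\sqrt\nu\,\tau\rho+C\{(\tau^2\log p+q)/n\}^{1/2}\le0.1\sqrt{\Delta_U}.$$
So the scores separate, and Lemma S1(ii) gives the error bound.

For part (b), note that $B$ has rank at most $u$ and that $\hat U$ is unchanged by rotations of $Y$. We may therefore assume that the last $q-u$ coordinates of $Y$ are independent of $X$. Then
$$\hat\phi_k=S_k+\frac{\hat v_k^\top\hat M\hat v_k}{n}\,W_k,$$
where $S_k$ is the contribution of the first $u$ coordinates. Given the observations of $X$, the variable $W_k$ is chi-squared with $q-u$ degrees of freedom.

By the Cauchy–Schwarz inequality, $S_k$ is at most $\hat v_k^\top\hat M\hat v_k$ times the sum of the sample second moments of $Y_1,\dots,Y_u$. Lemma 1 gives $\hat v_k^\top\hat M\hat v_k=\lambda_k+O(\eta)$. Hence, with probability at least $1-\gamma$, we have $0\le S_k\le C$ and $|W_k-q|\le C\sqrt q$ for all $k\le d$, and so
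$$|n\hat\phi_k/q-\lambda_k|\le C(\eta+q^{-1/2}+n/q)<\Delta/2 .$$
The last inequality uses $\eta\le c\Delta$, $q\ge Cn/\Delta$ and $n\Delta^2\ge1$. By (A1), it follows that $\hat\phi_1>\dots>\hat\phi_d$. $\square$
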